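# Holonomy of the Orthogonal Basis in a Sigmoidal Eigensubspace Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The feedback neural network (NN) of Mathew and Reddy finds an orthogonal basis for the eigenspace of the repeated minimum eigenvalue of an $N\times N$ positive definite matrix. Its energy function does not prefer one such basis to another. We ask which basis the NN holds after the matrix has moved slowly around a closed loop. We assume that the multiplicity $D$ stays fixed, with $2\le D<N$, and that all $D$ vectors are estimated. Both the eigenspace and the eigenvalue may vary. With linear neurons, a loop applies the same orthogonal transformation to every basis. With the sigmoid, no such rigidity survives. On the manifold of bases, taken up to order and signs, every diffeomorphism isotopic to the identity is a $C^\infty$ limit of return maps of loops, and it can be matched exactly at any finite set of bases. The loops can be confined to any neighborhood of the given matrix. In particular, in the slow limit, an arbitrarily small periodic modulation can drive almost every basis to a prescribed one. The results hold for every nonlinear odd analytic activation with positive slope and range containing $(-1,1)$, provided its cubic term is nonzero when $D=2$.

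## I. INTRODUCTION

Subspace methods in signal processing use an orthogonal basis for the noise subspace of a covariance matrix, and this matrix usually changes with time. In this paper, we determine what slow changes can do to the basis held by the NN of Mathew and Reddy [1].

Consider a symmetric positive definite $N\times N$ matrix $R$ whose minimum eigenvalue $\lambda$ has an eigenspace $S$ of dimension $D$. It is proved in [1] that the minimizers of the energy are the orthogonal bases of $S$ with a certain norm. The sigmoid plays no part in that theorem. If $R$ travels slowly around a loop, the NN ends at a basis of the original subspace, but possibly at a different one. The loop thus defines a *return map*, or holonomy, on the set of bases. Which maps arise in this way?

Later work on eigenvector networks has had other aims. Mathew, Reddy and Dasgupta [2] developed an adaptive Newton-type algorithm. Gao, Li and Shen [3] used a weighted penalty to obtain isolated minimizers. Lipshutz and Lipshutz [4] proved global stability of a Hebbian/anti-Hebbian subspace network for a fixed covariance matrix. Closer to our question, Qin *et al.* [5] found that synaptic noise makes the representation in a linear network diffuse by rotations.

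The transport of a degenerate eigenspace was studied by Kato [6] and by Wilczek and Zee [7], whose return maps are linear isometries. For dissipative systems, Kepler and Kagan [8] found geometric shifts along limit cycles, and Landsberg [9] found them along symmetry orbits.

Infinite-dimensional groups of reachable maps are known in two other settings. Agrachev and Sarychev [10] and Cuchiero, Larsson and Teichmann [11] used Lie brackets to steer many points with a single control, for generic or specially designed vector fields. Muzsnay and Nagy [12] and Mezrag and Muzsnay [13] found Finsler metrics whose holonomy is dense in the identity component of the diffeomorphism group of a circle or a sphere.

We follow the Lie-algebraic strategy of [10]–[13]. Here the vector fields are dictated by the NN, and the main task is to find the algebra they generate on a manifold of orthogonal bases. We show that it is dense, for all $2\le D<N$. We know of no earlier result of this kind for an eigenvector network.

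Section II derives the law of transport. Section III proves the main result, Section IV gives an example in closed form, and Section V concludes.

## II. FORMULATION OF THE PROBLEM

Let $2\le D<N$ and $\mu,\alpha>0$. For $W=[w_1,\dots,w_D]\in\mathbb R^{N\times D}$, the energy and the dynamics of [1] are

$$J(W;R)=\operatorname{tr}(W^TRW)+\mu\sum_i(w_i^Tw_i-1)^2+\alpha\sum_{i<j}(w_i^Tw_j)^2,$$

$$\frac{dU}{dt}=-\nabla_WJ,\qquad W=f(U).\tag{2.1}$$

The activation $f$ acts entrywise. We assume throughout that it is odd and real analytic, that $f'>0$, and that its range contains $(-1,1)$. Then

$$(f^{-1})'(w)=(f^{-1})'(0)\,\sigma(w^2),$$

where $\sigma$ is analytic and positive on some interval $(-s_0,1)$ with $s_0>0$. If $f$ is not linear, then

$$\sigma(t)=1+\kappa t^m+O(t^{m+1}),\qquad \kappa\ne0,\quad m\ge1,\tag{2.2}$$

and $m=1$ exactly when $f'''(0)\neq0$. The sigmoid of [1] is $f(u)=\tanh(u/2)$, for which $\sigma(t)=1/(1-t)$.

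Let $\mathcal R$ be the manifold of positive definite matrices whose minimum eigenvalue $\lambda$ has multiplicity exactly $D$ and satisfies $\lambda<2\mu$. Put $s=1-\lambda/(2\mu)$. Up to a constant,

$$J=\operatorname{tr}\big(W^T(R-\lambda I)W\big)+\mu\sum_i(w_i^Tw_i-s)^2+\alpha\sum_{i<j}(w_i^Tw_j)^2.\tag{2.3}$$

As in [1, Theorem 3.3], the minimizers therefore form the manifold

$$\mathcal M(R)=\{\sqrt s\,Y:\ Y^TY=I,\ \operatorname{range}Y=S\}.$$

Its tangent vectors are $W\Omega$ with $\Omega$ skew-symmetric. By (2.3), they make up the whole kernel of the Hessian.

Given a smooth path $R(\tau)$ in $\mathcal R$, call a path $W(\tau)\in\mathcal M(R(\tau))$ *horizontal* if

$$W^T\frac{d}{d\tau}f^{-1}(W)\quad\text{is symmetric.}\tag{2.4}$$

This says that the velocity is normal to $\mathcal M(R(\tau))$ in the metric $\sum(f^{-1})'(W_{ki})\,dW_{ki}^2$. These manifolds are compact, so exactly one horizontal path starts at each minimizer.

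The next theorem is a standard slow-manifold reduction (cf. [14]), and we include its short proof.

*Theorem 2.1:* Drive (2.1) with $R(\epsilon t)$ for $0\le \epsilon t\le1$, starting at a minimizer. As $\epsilon\to0$, the state stays within $O(\epsilon)$ of the horizontal path, uniformly in the starting point.

*Proof:* Use the entrywise coordinates $v$ with $dv=\sqrt{(f^{-1})'(w)}\,dw$ and the time $\tau=\epsilon t$. The metric becomes Euclidean, and (2.1) becomes $\epsilon\dot v=-\nabla_vJ$.

Let $\pi_\tau$ be the nearest-point projection onto the minimizers, and put $p=\pi_\tau(v)$ and $n=v-p$. Then $\nabla_vJ=\mathcal Hn+O(|n|^2)$, where the Hessian $\mathcal H$ at $p$ preserves the normal space and is positive definite on it. Hence, for some constants $c_1,c_2>0$,

$$\frac{d}{d\tau}|n|^2\le-\frac{c_1}\epsilon|n|^2+c_2|n|,$$

which gives $|n|\le (c_2/c_1)\epsilon$. The derivative of $\pi_\tau$ at $v$ annihilates the normal space at $p$. Therefore

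$$\dot p=\partial_\tau\pi_\tau(v)+O(|n|^2/\epsilon)=\partial_\tau\pi_\tau(p)+O(\epsilon).$$

A horizontal path solves the same equation without the error term, as one sees by differentiating $p=\pi_\tau(p)$. Gronwall's inequality completes the proof. ∎

Write $\operatorname{sk}A=A-A^T$. With entrywise powers and the entrywise product $\circ$, substituting $W=\sqrt s\,Y$ in (2.4) gives

$$\operatorname{sk}\,Y^T\Big[\sigma(sY^2)\circ\dot Y+\frac{\dot s}{2}\,\frac{\sigma(sY^2)-1}{s}\circ Y\Big]=0.\tag{2.5}$$

Thus the transport depends only on the path of $(S,s)$. Moreover, (2.5) is analytic at $s=0$, and $\Omega\mapsto\operatorname{sk}Y^T[\sigma(sY^2)\circ Y\Omega]$ is positive definite on skew-symmetric matrices. So (2.5) defines an analytic connection over

$$\mathcal B=\{D\text{-dimensional subspaces of }\mathbb R^N\}\times(-s_0,1).$$

The NN never visits $s\le0$. We use these points only for analytic continuation.

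Equation (2.5) is unchanged when the columns of $Y$ are permuted or negated. We therefore identify bases which differ only in order and signs. The quotient $X$ of $\mathcal M(R_0)$ is a compact connected manifold of dimension $D(D-1)/2$. The *return map* of a loop based at $R_0$ is the diffeomorphism of $X$ given by horizontal transport. Piecewise smooth loops are allowed, since they can be reparametrized smoothly.

For linear $f$, (2.5) reduces to $Y^T\dot Y=0$, which is the transport of [6], [7]. It commutes with $Y\mapsto YQ$ for every orthogonal $Q$. Each return map is then induced by a single orthogonal transformation of $S$.

## III. ANALYSIS OF THE RETURN MAPS

Our main result is the following.

*Theorem 3.1:* Suppose that $f$ is not linear and, if $D=2$, that $f'''(0)\ne0$. Let $\mathcal U$ be any neighborhood of $R_0$ in $\mathcal R$. Let $\Phi$ be a diffeomorphism of $X$ isotopic to the identity, and let $x_1,\dots,x_n\in X$ be distinct. Then there are loops in $\mathcal U$, based at $R_0$, whose return maps $h_j$ satisfy

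$$h_j\to\Phi\ \text{ in } C^\infty,\qquad h_j(x_l)=\Phi(x_l)\quad\text{for all } j,l.$$

We first reduce the theorem to a statement about a Lie algebra, and then compute that algebra at $s=0$.

### A. The Lie Algebra of the Return Maps

By rotating $R_0$ and adding multiples of $I$, we obtain a smooth local section of $R\mapsto(S,s)$ through $R_0$. Hence the image $b_0$ of $R_0$ has a neighborhood $\mathcal O\subset\mathcal B$ whose loops lift to loops in $\mathcal U$. Let $H$ be the group of return maps of loops in $\mathcal O$ based at $b_0$.

Following the idea of [15], let $\mathfrak v$ be the set of velocities $\frac{d}{dt}h_t|_{t=0}$ of smooth families $h_t\in H$ with $h_0=\mathrm{id}$. Let $\mathfrak h$ be its $C^\infty$ closure.

*Lemma 3.1:* The set $\mathfrak h$ is a Lie algebra. If it contains every smooth vector field on $X$, then Theorem 3.1 holds.

*Proof:* Composing families and rescaling $t$ shows that $\mathfrak v$ is a vector space. Conjugation shows that it is invariant under $H$. If $V$ is the velocity of $h_t$ and $V'\in\mathfrak v$, then $[V,V']=\frac d{dt}h_t^*V'|_{t=0}$ lies in $\mathfrak h$. By continuity, $\mathfrak h$ is a Lie algebra.

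For such a $V$, the maps $(h_{1/k})^k$ converge in $C^\infty$ to the time-one flow of $V$. This is the convergence of a consistent one-step method, applied to the flow and its variational equations. Hence the closure of $H$ contains the flows of all fields in $\mathfrak h$.

Now suppose that $\mathfrak h$ contains all fields. The map $\Phi$ is the flow of a time-dependent field, and so it is a limit of products of autonomous flows. Thus some $g_j\in H$ converge to $\Phi$.

Put $\mathbf x=(x_1,\dots,x_n)$. Since $\mathfrak v$ is dense, there are families $h^1_t,\dots,h^r_t$ whose velocities at $\mathbf x$ form a basis of the tangent space of $X^n$. The map

$$(t_1,\dots,t_r)\mapsto h^1_{t_1}\cdots h^r_{t_r}(\mathbf x)$$

is a local diffeomorphism at $0$. Also $g_j^{-1}\Phi(\mathbf x)\to\mathbf x$. For large $j$ we therefore find $k_j\in H$ with $k_j\to\mathrm{id}$ and $k_j(\mathbf x)=g_j^{-1}\Phi(\mathbf x)$. Take $h_j=g_jk_j$. ∎

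For vector fields $\xi,\eta$ on $\mathcal B$ with horizontal lifts $\tilde\xi,\tilde\eta$, the *curvature* is

$$C(\xi,\eta)=[\tilde\xi,\tilde\eta]-\widetilde{[\xi,\eta]}.$$

It is tangent to the manifold of bases over each point, and depends only on the values of $\xi,\eta$ at that point.

Call a path in $\mathcal B$ *polygonal* if it consists of finitely many pieces $\tau\mapsto(e^{\tau L}S,\,s+\tau r)$, $0\le\tau\le1$, with $L$ skew-symmetric. The next lemma adapts the classical argument that local holonomy determines restricted holonomy for analytic connections [16, Ch. II].

*Lemma 3.2:* Let $\gamma$ be any polygonal path in $\mathcal B$ starting at $b_0$. Every curvature field at its endpoint, transported back along $\gamma$, belongs to $\mathfrak h$.

*Proof:* Extend the two tangent vectors at the endpoint to analytic fields $\xi,\eta$, using rotations and $\partial_s$. Multiply every pair $(L,r)$ in $\gamma$ by $t\in[0,1]$ to obtain a path $\gamma_t$ in $\mathcal B$. Let $V_t$ be $C(\xi,\eta)$ transported back along $\gamma_t$. It is jointly analytic in $t$ and the point of $X$.

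For small $t$, the path $\gamma_t$ lies in $\mathcal O$. Follow it, go around a small coordinate rectangle with sides $r_1,r_2$ in the directions $\xi,\eta$, and return. The return map is the identity when $r_1r_2=0$, and its mixed derivative at the origin is $\pm V_t$. Its $r_1$-derivative at $r_1=0$ lies in $\mathfrak v$ for each $r_2$. Hence $V_t\in\mathfrak h$ for small $t$.

Let $\Lambda$ be a continuous linear functional that vanishes on $\mathfrak h$. Since $X$ is compact, $\Lambda(V_t)$ is analytic in $t$, and so it vanishes on $[0,1]$. The Hahn–Banach theorem gives $V_1\in\mathfrak h$. ∎

### B. Vector Fields Produced by the Nonlinearity

Let $E_*$ consist of the first $D$ columns of $I_N$, and let $S_*$ be its range. Transport along a fixed polygonal path identifies $X$ with the bases $Y=E_*Q$ over $(S_*,0)$. From now on, $X$ is the orthogonal group $O(D)$ modulo signed permutations of the columns.

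We use the following notation.

- A vector field $\dot Q=Q\Omega(Q)$ is denoted by its skew-symmetric matrix $\Omega$.
- In a formula for a field or a function on $X$, a fixed vector $a$ stands for its coordinate vector $Q^Ta$.
- Products and powers of these vectors are entrywise, $\langle x\rangle$ is the sum of the entries of $x$, and $x\wedge y=xy^T-yx^T$.

For example, $\langle ab\rangle$ is a constant, while $\langle a^4\rangle=\sum_i(q_i^Ta)^4$, where $q_i$ are the columns of $Q$. We call $b\wedge uvw$ a *cubic field*.

If a polynomial in fixed vectors takes values in $\mathfrak h$ on an open set, then all its coefficients lie in $\mathfrak h$. We may therefore differentiate it, polarize it, and take its homogeneous parts.

*Lemma 3.3:* If $f$ is not linear, then $\mathfrak h$ contains all cubic fields.

*Proof:* Along paths with $s=0$, transport obeys $Y^T\dot Y=0$. It sends $E_*Q$ to $EQ$, with $E$ independent of $Q$.

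Every $E$ with $E^TE=I$ is reached by such a polygonal path. Indeed, a rotation in a plane spanned by a vector of $S$ and a vector of $S^\perp$ moves $E$ horizontally. These rotations connect any two subspaces. Those through the angle $\pi$ give all reflections of $S$, and reflections generate its orthogonal group.

Fix $E$ and a matrix $Z$ with $E^TZ=0$. Choose a curve $E(\rho)$ with $E(0)=E$, $E'(0)=Z$ and $E(\rho)^TE'(\rho)=0$. Let $a_k^T$ and $z_k^T$ be the rows of $E(\rho)$ and $E'(\rho)$. Substituting $Y=E(\rho)Q$ and (2.2) in (2.5) gives the lifts

$$\tilde\partial_s=\partial_s-\frac\kappa4s^{m-1}\sum_ka_k\wedge a_k^{2m+1}+O(s^m),$$

$$\tilde\partial_\rho=\partial_\rho-\frac\kappa2s^m\sum_ka_k\wedge a_k^{2m}z_k+O(s^{m+1}).$$

Their bracket is

$$\frac\kappa4s^{m-1}\sum_k\Gamma(a_k,z_k)+O(s^m),\qquad \Gamma(a,z)=z\wedge a^{2m+1}+a\wedge a^{2m}z.$$

Apply Lemma 3.2, divide by $s^{m-1}$, and let $s\to0$. We get

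$$\sum_{k=1}^N\Gamma(a_k,z_k)\in\mathfrak h\quad\text{whenever}\quad\sum_ka_ka_k^T=I,\quad\sum_ka_kz_k^T=0.\tag{3.1}$$

We now isolate a single row. Let $|a|<1$, let $z$ be arbitrary, and put $B=(I-aa^T)^{1/2}$. For an orthonormal basis $o_1,\dots,o_D$, the choice

$$a_k=Bo_k,\quad z_k=-(a^TB^{-1}o_k)z\quad(k\le D),\qquad a_{D+1}=a,\quad z_{D+1}=z,$$

with all other rows zero, satisfies the conditions in (3.1).

Average over the basis. The first $D$ terms are homogeneous of degree $2m+2$ in $o_k$. Their total is thus the expectation of one term for a standard Gaussian $o_k$, divided by $(D+2)(D+4)\cdots(D+2m)$. The relevant Gaussian covariances are

$$\mathbb E\,a_ka_k^T=I-aa^T,\qquad \mathbb E\,a_kz_k^T=-az^T.$$

By Wick's formula, the expectation is a polynomial in $a$. Each of the $(2m+1)!!$ pairings contributes $(-1)^{m+1}\Gamma(a,z)$ to its part of degree $2m+1$. Hence

$$\Big[1+(-1)^{m+1}\prod_{j=1}^m\frac{2j+1}{2j+D}\Big]\Gamma(a,z)\in\mathfrak h.$$

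The coefficient is nonzero because $D\ge2$.

Setting $z=a$ gives $a\wedge a^{2m+1}\in\mathfrak h$. Its derivative in the direction $z$ is $z\wedge a^{2m+1}+(2m+1)\,a\wedge a^{2m}z$. Together with $\Gamma(a,z)$, this gives $z\wedge a^{2m+1}\in\mathfrak h$. Applying the Laplacian in $a$ a total of $m-1$ times gives $z\wedge a^3\in\mathfrak h$, and polarization completes the proof. ∎

*Lemma 3.4:* If $f$ is not linear, then $\langle a^4\rangle\,b\wedge b'\in\mathfrak h$ for all $a,b,b'$.

*Proof:* Write $\{\cdot,\cdot\}$ for the bracket of vector fields, $[\cdot,\cdot]$ for the matrix commutator, and a dot for the action of a matrix on a vector. Along the field $\Omega$, each coordinate vector obeys $\partial_\Omega u=-\Omega\cdot u$. Also

$$\{\Omega,\Omega'\}=\partial_\Omega\Omega'-\partial_{\Omega'}\Omega+[\Omega,\Omega'].$$

For cubic fields $\Omega=b\wedge c$ and $\Omega'=b'\wedge c'$, this becomes

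$$\{\Omega,\Omega'\}=b'\wedge\delta_\Omega c'-b\wedge\delta_{\Omega'}c-[\Omega,\Omega'],\tag{3.2}$$

where

$$\delta_\Omega(uvw)=\Omega\cdot(uvw)-(\Omega\cdot u)vw-u(\Omega\cdot v)w-uv(\Omega\cdot w),$$

$$[\Omega,\Omega']=(\Omega\cdot b')\wedge c'+b'\wedge(\Omega\cdot c').$$

For a fixed orthonormal basis $e_1,\dots,e_D$, consider the cubic fields

$$P_j^b=b\wedge a^2e_j,\qquad T_j^c=e_j\wedge c\quad(c=a^3\text{ or }a^2b).$$

We shall sum brackets of these fields over $j$. Such a sum is a trace, and so does not depend on the basis. At a given $Q$, we may therefore take the coordinate vectors of the $e_j$ to be the standard ones. With subscripts on $a$ and $x$ now denoting entries,

$$P_j^b\cdot x=a_j^2\big(x_jb-\langle bx\rangle e_j\big),\qquad T_j^c\cdot x=\langle cx\rangle e_j-x_jc.$$

Let $\equiv$ denote equality modulo $\mathfrak h$. Cubic fields may be dropped, by Lemma 3.3. Put

$$F=\langle a^4\rangle\,a\wedge b,\qquad G=b\wedge a^5,\qquad G'=a\wedge a^4b,\qquad K=a^3\wedge a^2b.$$

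i) Consider $\sum_j\{P_j^b,P_j^{b'}\}$. We have

$$\sum_j\delta_{P^b_j}(a^2e_j)=\big(\langle a^4\rangle b-a^4b\big)-2\big(a^4b-\langle ab\rangle a^3\big)-\big(\langle a^2\rangle a^2b-a^4b\big).$$

Up to cubic fields, the three signed terms of (3.2) sum to

$$b'\wedge(\langle a^4\rangle b-2a^4b),\qquad -b\wedge(\langle a^4\rangle b'-2a^4b'),\qquad -b\wedge a^4b'-b'\wedge(\langle a^4\rangle b-a^4b).$$

Hence

$$\langle a^4\rangle\,b\wedge b'\equiv b\wedge a^4b'-b'\wedge a^4b.\tag{3.3}$$

ii) Consider $\sum_j\{T_j^{a^3},T_j^{a^2b}\}$. We have

$$\sum_je_j\wedge\delta_{T_j^c}(uvw)=c\wedge uvw+u\wedge vwc+v\wedge uwc+w\wedge uvc$$

and $\sum_jT_j^c\cdot e_j=(1-D)c$. The three terms are $K+2G'+G$, $\;K-3G'$ and $(D-2)K$. Hence

$$DK\equiv G'-G.\tag{3.4}$$

iii) Consider $\sum_j\{T_j^{a^3},P_j^b\}$. We have

$$\sum_j\delta_{T_j^{a^3}}(a^2e_j)=\big(a^5-\langle a^2\rangle a^3\big)-2\big(\langle a^4\rangle a-a^5\big)-(1-D)a^5,$$

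$$\sum_je_j\wedge\delta_{P_j^b}(a^3)=-G-3K.$$

Up to cubic fields, the three terms are $(D+2)G+2F$, $\;G+3K$ and $K-G$. Hence

$$2F+(D+2)G+4K\equiv0.\tag{3.5}$$

Setting $b=a$ in (3.5) gives $a\wedge a^5\equiv0$, and differentiating this gives $G+5G'\equiv0$. By (3.3) and (3.4),

$$F\equiv DK\equiv G'-G\equiv-\tfrac65G.$$

Substituting in (3.5), we get

$$(D+2)\Big(1-\frac{12}{5D}\Big)G\equiv0.$$

Since $D$ is an integer, $b\wedge a^5\in\mathfrak h$ for all $a,b$. By polarization, the right side of (3.3) lies in $\mathfrak h$. ∎

### C. Proof of the Main Result

By Lemma 3.1, it remains to show that $\mathfrak h$ contains every smooth vector field. Let $\mathfrak h_{\mathbb C}$ be its complexification.

*Case 1* ($D\ge3$): Let $\mathcal V$ be the complex span of the functions $\langle a^4\rangle$. It is also the span of the entries of the tensor $\Theta(Q)=\sum_iq_i^{\otimes4}$.

This tensor embeds $X$ in a Euclidean space. It is injective, because the vectors $\pm q_i$ are the maximizers of $\sum_i(q_i^Tx)^4$ on the unit sphere. It is an immersion, because $\dot\Theta(q_i,q_i,q_i,q_j)=\Omega_{ji}$ for $i\ne j$. By the Weierstrass theorem, polynomials in the elements of $\mathcal V$ are dense in $C^\infty(X,\mathbb C)$.

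Let $A=e_1\wedge e_2$ and $\mathcal F=\{\varphi:\varphi A\in\mathfrak h_{\mathbb C}\}$. This is a closed space of functions, and it contains $\mathcal V$ by Lemma 3.4. Say that $\varphi$ has *weight* $k$ if $\partial_A\varphi=ik\varphi$. For functions of weights $k$ and $k'$,

$$\{\varphi A,\varphi'A\}=i(k'-k)\,\varphi\varphi'A.$$

Thus $\mathcal F$ contains the product of any two of its elements with different weights.

The space $\mathcal V$ has a basis of functions with weights between $-4$ and $4$. With $\zeta=e_1-ie_2$, it contains $\varphi_4=\langle\zeta^4\rangle$ and $\varphi_3=\langle\zeta^3e_3\rangle$, of weights 4 and 3. Neither is identically zero. Indeed, along the flow of $e_1\wedge e_3$ from $Q=[e_1,\dots,e_D]$, we have $\varphi_4=1+\cos^4t+\sin^4t$ and $\dot\varphi_4=4\varphi_3$. So $\chi=\varphi_3\varphi_4$ is a nonzero analytic function in $\mathcal F$, of weight 7.

Write any monomial in the basis of $\mathcal V$ as $p_+p_-$, where the factors of $p_+$ have nonnegative weight and those of $p_-$ have negative weight. Multiplying by one factor at a time shows that $\chi p_+$ and $\bar\chi p_-$ lie in $\mathcal F$. Their weights have opposite signs, so $|\chi|^2p_+p_-\in\mathcal F$. By density, $\mathfrak h$ contains $\varphi|\chi|^2A$ for every smooth real $\varphi$.

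The same argument applies to each $e_i\wedge e_j$, and these fields form a basis of every tangent space. Let $\omega$ be the product of the corresponding functions $|\chi|^2$. It is a nonzero analytic function, and $\omega V\in\mathfrak h$ for every smooth field $V$.

Changing the orthonormal basis $e_1,\dots,e_D$ replaces $\omega$ by any of its translates under $O(D)$. These translates have no common zero. A partition of unity now gives $V\in\mathfrak h$.

*Case 2* ($D=2$): Here the cubic fields span only a three-dimensional algebra, so we go one order further in $s$.

Over $S_*$, let $Q$ be the rotation through the angle $\phi$, taken modulo $\pi/2$. For $s>0$, put $(x,y)=\sqrt s(\cos\phi,\sin\phi)$. Scale $U=[u_1,u_2]$ so that $(f^{-1})'(0)=1$. Horizontal paths annihilate the one-form $\theta=w_2^Tdu_1-w_1^Tdu_2$. With the subspace held at $S_*$ and $0<\phi<\pi/2$,

$$\theta=2\big[x\sigma(y^2)\,dy-y\sigma(x^2)\,dx\big]=2xy\,d\big[\ell(y)-\ell(x)\big],\qquad \ell'(x)=\frac{\sigma(x^2)}x.\tag{3.6}$$

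Transport in $s$ therefore conserves $\ell(y)-\ell(x)$. This quantity equals $\log\tan\psi$, where $\psi$ is the angle reached at $s=0$. Writing $\sigma(t)=1+\kappa t+\kappa't^2+\cdots$, we obtain

$$\tan\phi=e^{\Delta}\tan\psi,\qquad\Delta=\nu\cos2\phi+O(s^3),\qquad\nu=\frac\kappa2s+\frac{\kappa'}4s^2.\tag{3.7}$$

Now tilt $S_*$ toward the third coordinate axis. For $j=1,2$, take the variation of $W$ whose third row is $\sqrt s$ times the $j$th row of $Q$, and whose other rows are zero. Both variations are horizontal, because the third row of $W$ vanishes. On this pair, $d\theta=-2\,dW_{31}\wedge dW_{32}$ has the value $-2s$. The corresponding curvature field thus satisfies

$$\theta(C)=2s.\tag{3.8}$$

By (3.6), $\theta=2s(\sin2\phi/\sin2\psi)\,d\psi$ on the fiber. Lemma 3.2 then gives $v_s\,\partial_\psi\in\mathfrak h$, where

$$v_s=\frac{\sin2\psi}{\sin2\phi}=\cosh\Delta-c\sinh\Delta,\qquad c=\cos2\psi.$$

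From (3.7), $\cos2\phi=c-\Delta(1-c^2)+O(s^2)$, and so $\Delta=\nu c-\nu^2c(1-c^2)+O(s^3)$. Hence

$$v_s=1-\nu c^2+\nu^2\big(\tfrac32c^2-c^4\big)+O(s^3).$$

Since $\kappa\neq0$, the Taylor coefficients in $s$ show that $\partial_\psi$, $\cos4\psi\,\partial_\psi$ and $\cos8\psi\,\partial_\psi$ lie in $\mathfrak h$. Brackets with $\partial_\psi$ supply the sines.

Thus $L_k=e^{4ik\psi}\partial_\psi$ lies in $\mathfrak h_{\mathbb C}$ for $|k|\le2$. The relation $\{L_1,L_k\}=4i(k-1)L_{k+1}$ and complex conjugation give all the $L_k$. Their span is dense, which completes the proof. ∎

We record two consequences, under the hypotheses of Theorem 3.1.

*Corollary 3.1:* If $D\ge3$, any $n$ distinct points of $X$ can be carried to any other $n$ distinct points by one loop in $\mathcal U$. If $D=2$, this holds whenever the two lists have the same cyclic order.

*Proof:* In each case, some diffeomorphism isotopic to the identity carries the first list to the second. ∎

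*Corollary 3.2:* For every $x^*\in X$, there is a loop in $\mathcal U$ whose return map $h$ satisfies $h^n(x)\to x^*$ for all $x$ in an open set of full measure.

Further, let $\mathcal K$ be a compact subset of this set and let $\eta>0$. There are $n_0$ and $\epsilon_0>0$ with the following property. If the NN starts in $\mathcal K$ and the loop is repeated with period $1/\epsilon>1/\epsilon_0$, then the state is within $\eta$ of $x^*$, up to order and signs, after every cycle $n\ge n_0$.

*Proof:* Take a Morse–Smale gradient flow on $X$ whose only sink is $x^*$ [17], and let $\Phi$ be its time-one map. Morse–Smale diffeomorphisms form a $C^1$-open set and are structurally stable [18]. By Theorem 3.1, choose a return map $h$ close to $\Phi$ with $h(x^*)=x^*$.

Every orbit of $h$ converges to one of finitely many hyperbolic fixed points, of which only $x^*$ is a sink. The stable manifolds of the others have lower dimension, and hence measure zero. This proves the first claim.

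For the second, enlarge $\mathcal K$ to contain a closed ball about $x^*$ of radius $r<\eta/2$ inside the basin. Choose $n_0$ so that $h^n(\mathcal K)$ lies within $r/2$ of $x^*$ for all $n\ge n_0$.

The estimates in the proof of Theorem 2.1 hold in every cycle with the same constants. Each cycle therefore acts on the projected state as $h$, with an error $O(\epsilon)$. For small $\epsilon$, the projected state lies in the ball after cycles $n_0,\dots,2n_0$. By induction, it does so after all later cycles. The state itself is within $O(\epsilon)$ of its projection. ∎

### D. Discussion

If $\mathcal U$ is simply connected, every return map is isotopic to the identity. Theorem 3.1 then identifies the closure of the group of return maps exactly: it is the identity component of the diffeomorphism group of $X$.

Two linear networks fed the same slow input keep $Y_1^TY_2$ constant, so no input can bring their bases together. By Corollary 3.2, a single small periodic input can bring almost any two sigmoidal networks close to the same basis. This happens although the energy is, at every instant, exactly equal on all the bases.

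The theorem does not bound the length of the loops. The loops vary $\lambda$ as well as $S$, and they are not required to preserve additional structure such as Toeplitz form. We have not treated the estimation of fewer than $D$ vectors.

## IV. AN EXAMPLE

The departure from rigidity need not be small. Take the sigmoid of [1], with $N=3$, $D=2$ and $S=S_*$. Hold $\lambda$ fixed, and move the two slopes of the plane $S$ around a square of side $r$.

By (3.6) and (3.8), the basis at angle $\phi$ turns through

$$\pm\,r^2\,\frac{1-s+s^2p}{1-s+2sp}+O(r^3),\qquad p=\sin^2\phi\cos^2\phi,$$

with the sign set by the orientation of the loop. For linear neurons, the fraction is replaced by 1. For the sigmoid, it equals 1 at $\phi=0$ and $1-s/2$ at $\phi=\pi/4$.

The values $\mu=50$ and $\lambda=1$ used in [1] give $s=0.99$. The same small loop then turns one basis almost twice as far as the other.

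## V. CONCLUSION

We have determined, up to closure, the maps of the basis produced by slow local cycles of the input to the Mathew–Reddy network, when the whole eigenspace is estimated and its dimension $2\le D<N$ is preserved. Linear neurons produce only rigid transformations. Sigmoidal neurons approximate every diffeomorphism isotopic to the identity, on bases taken up to order and signs, with exact agreement on finite sets. The activation function has no effect on the minimizers, but it allows the history of the input to select among them.
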